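\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{Tree Boosted Varying Coefficient Models with Many Coefficients:\\ White Noise Inference and Optimal Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops distribution theory for tree boosted varying coefficient models with $p$ coefficient mappings, where $p$ may exceed the sample size $n$. For Gaussian predictive covariates with known covariance, one correction computed from the training and validation residuals turns the ensemble into a white noise observation of the coefficient mappings. The noise level is the local test error. The approximation holds for every tree builder that splits along $m$ bins, including greedy CART of any depth, and for every stopping rule. It needs no honesty, sparsity or consistency. Apart from a discretization term, it requires only that the number of rounds $B$ satisfy $mB\ll p$ up to a logarithm, and this range is sharp. We then determine the smallest attainable noise level for isotropic designs and independently drawn coefficient mappings. No way of building the ensemble in $o(n/\log n)$ rounds improves on an explicit fixed point, and a bounded number of rounds suffices to approach it. Earlier results of both kinds required Lipschitz updates, which excludes greedy trees.
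\end{abstract}

\section{Introduction}
In this paper we ask what a tree boosted varying coefficient model (VCM) tells us about the coefficients it displays. A VCM \citep{hastie1993} relates a response $Y$ to \textit{predictive covariates} $X\in\R^p$ and \textit{action covariates} $Z\in\mathbb{A}$ through
\begin{align}
\label{eqn:vcm}
Y=\sum_{j=1}^p\beta^j(Z)X^j+\sigma(Z)\epsilon,\qquad \epsilon\sim N(0,1).
\end{align}
\citet{zhou2019} estimate each mapping $\beta^j$ by its own ensemble of boosted trees, and present the fitted mappings as the explanation of the model. Their aim was a theory like that for spline and kernel estimators. They proved consistency for fixed $p$ and $o(\log n)$ rounds, assuming that the trees compete with the best rectangular fit. A reader of a coefficient map also needs standard errors. The designer of the algorithm needs to know how much a different way of building the ensemble could gain, a comparison which that paper leaves as future work.

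We address both questions when $p$ is large. Each round then grows $p$ greedy trees on the same residuals, and the fit is usually biased, overfitted and discontinuous in the data. Our results are as follows.
\begin{enumerate}
\item \textit{Inference.} We give a debiased estimator $\tilde\beta$ whose error in bin $a$ of the action space is approximately
$$
\tilde\beta_a-\beta_a\approx\sqrt{\frac{\mbox{validation error in bin }a}{\mbox{training size of bin }a}}\cdot N(0,\Sigma_a^{-1}),
$$
independently across bins, where $\Sigma_a$ is the covariance of $X$. Theorem \ref{thm:noise} bounds the squared error of this approximation, summed over all $mp$ standardized entries, by $mB$ times a logarithm plus a discretization term. Confidence regions for whole mappings, and intervals for averages over regions chosen from the data, follow for all but $o(p)$ coefficients.
\item \textit{Optimal accuracy.} Theorem \ref{thm:barrier} and its corollary identify the smallest test error, and hence the shortest such intervals, that any builder can reach in $o(n/\log n)$ rounds. This can be far above the error of exhaustive least squares.
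\end{enumerate}
Both proofs use the defining feature of the algorithm. The tree for coefficient $j$ sees the data only through sums of $x_i^j$ times the residual, so all $p$ trees of a round together use one matrix--vector product per bin.

\subsection{Inference for Boosting}
The central limit theorems of \citet{zhou2022}, \citet{fang2025} and \citet{fang2026} concern regularized boosting with tree structures that are separated from the leaf values and eventually stop adapting. \citet{dombry2026} treat the vanishing learning rate limit with randomized softmax trees. \citet{tiomoko2026} computes the accuracy of boosting with linear base learners when $p$ is proportional to $n$. None of these results covers greedy trees with a growing number of coefficient mappings.

\subsection{First-Order Methods in High Dimension}
The work closest to our first result is that of \citet{bellec2024} and \citet{han2024}. They debias an iterate by a linear combination of past gradients, and for least squares they find that the resulting variance is the test error. We take this form of correction from them. Their weights come from derivatives of Lipschitz updates, and their theory is aimed at a fixed or slowly growing number of iterations. Our weights need no derivatives, and we allow nearly linearly many rounds. On the other hand, they need no validation sample, and \citet{han2024} cover other losses and non-Gaussian designs.

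Our second result extends the lower bounds of \citet{celentano2020} and \citet{montanari2022}. They showed that Bayes approximate message passing (AMP) is optimal among Lipschitz first-order methods with a fixed number of iterations. We allow arbitrary measurable updates and $o(n/\log n)$ iterations. To our knowledge both of our theorems are new even for $m=1$, which is linear regression.

Several of our tools are borrowed. Gaussian conditioning is due to \citet{bolthausen2014} and \citet{bayati2011}. Completing the projected noise by auxiliary Gaussian variables follows \citet{li2022}, who track AMP for polynomially many iterations. Paying for a data-dependent choice with its entropy follows \citet{russo2020}. Information bounds for matrix--vector queries were developed for eigenvectors by \citet{simchowitz2018}.

Section 2 describes the algorithm and the correction. Section 3 states the results, and Section 4 shows that their ranges of validity cannot be much enlarged. Section 5 discusses variants of boosting. Proofs are in the Appendix.

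\section{Tree Boosted VCM with Many Coefficients}
\subsection{Notations}
The action space is arbitrary and is partitioned into $m$ \textit{bins}, where $m$ may grow with $n$. Tree nodes are unions of bins, as they are for categorical covariates and in histogram implementations of boosting. Superscripts $j$ index coefficients, while subscripts $a$ index bins and subscripts $b,s$ index rounds.

Bin $a$ holds training data $X_a\in\R^{n_a\times p}$, $y_a\in\R^{n_a}$ and validation data $X'_a,y'_a$ with $n'_a$ rows. We treat the counts as fixed and put $n=\sum_an_a$. For $B$ rounds we write $k=B+1$ and assume $n_a,n'_a\ge k$.

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, and $P_V$, $P_V^\perp$ for orthogonal projections. Relative entropy, mutual information and Shannon entropy are $D(\cdot\|\cdot)$, $I(\cdot\,;\cdot)$ and $\Ent(\cdot)$. Positive constants $c,C$ may change from line to line.

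\subsection{Boosting Framework}
Let $\hat\beta_{a,b}\in\R^p$ be the fit in bin $a$ after $b$ rounds. With $L^2$ loss, the algorithm of \citet{zhou2019} is the following.
\begin{enumerate}[(B1)]
\item Set $\hat\beta_{a,0}=0$.
\item Compute the residuals $r_{a,b}=y_a-X_a\hat\beta_{a,b}$. The pseudo gradient of observation $i$ for coefficient $j$ is $x_i^j$ times its residual.
\item For each $j$, grow a least squares tree on $\mathbb{A}$ with these pseudo gradients as responses.
\item Add $\lambda$ times the $j$-th tree to the $j$-th coefficient and return to (B2).
\end{enumerate}
The gain of a split and the value of a leaf depend only on the counts and on the totals of the pseudo gradients in each bin. These totals are the entries of $X_a^Tr_{a,b}$. So (B3) and (B4) are a special case of the following step.
\begin{enumerate}
\item[(B3$'$)] Let $(\hat\beta_{a,b+1})_{a\le m}$ be any measurable function of $(r_{a,s},X_a^Tr_{a,s})_{a\le m,\,s\le b}$ and of side information $W$.
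\end{enumerate}
We call the result a \textit{first-order ensemble}. The side information may contain random seeds and the action covariates of the training sample. Depth, leaf size and learning rate are unrestricted. The intercept is discussed in Section 5.

\subsection{Debiasing with Validation Residuals}
Let $\hat b\in\{0,\dots,B\}$ be a round chosen in any way from all the data. In each bin we proceed as follows.
\begin{enumerate}[(R1)]
\item Apply Gram--Schmidt to $r_{a,0},\dots,r_{a,B}$ to obtain $\rho_{a,0},\dots,\rho_{a,B}$. Put $\rho_{a,s}=0$ if $r_{a,s}$ lies in the span of its predecessors.
\item Do the same with the validation residuals $r'_{a,s}=y'_a-X'_a\hat\beta_{a,s}$ to obtain $\rho'_{a,s}$.
\item Combine the validation coordinates with the training basis:
\begin{align}
\label{eqn:debias}
\tilde\beta_a=\hat\beta_{a,\hat b}+\frac{1}{\sqrt{n_an'_a}}\,\Sigma_a^{-1}X_a^T\sum_{s=0}^{B}\inner{r'_{a,\hat b}}{\rho'_{a,s}}\,\rho_{a,s},\qquad
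\hat\Gamma_a=\frac{|r'_{a,\hat b}|^2}{n'_a}.
\end{align}
\end{enumerate}
Overfitting distorts the coordinates of the training residual in its Gram--Schmidt basis, and (R3) replaces them with their out-of-sample values. The validation sample supplies only $k$ numbers per bin, so it can be much smaller than the training sample.

\section{Tree Boosted VCM Asymptotics}
\subsection{Gaussian Reference Model with $L^2$ Loss}
Fix vectors $\beta_a\in\R^p$, numbers $\sigma_a>0$ and positive definite matrices $\Sigma_a$. Let $Q$ be a law of the data and $W$ with the following properties.
\begin{enumerate}[(E1)]
\item All observations are independent, and independent of $W$.
\item In bin $a$, $X\sim N(0,\Sigma_a)$.
\item In bin $a$, $Y\mid X\sim N(X^T\beta_a,\sigma_a^2)$.
\end{enumerate}
The true law $P$ may differ from $Q$, and we put $K=D(P\|Q)$, assumed finite. This is how we allow coefficients to vary inside a bin. The test error of the selected fit in the reference model is
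$$
\Gamma_a=\sigma_a^2+|\Sigma_a^{1/2}(\hat\beta_{a,\hat b}-\beta_a)|^2 .
$$
We also put $\Gamma_a^+=\max(\Gamma_a,\hat\Gamma_a)$ and $\varrho=1+\max_an_a/n'_a$.

\subsection{Decomposing the Boosting Path}
Each round uncovers at most one new Gaussian vector in each bin, whatever the trees do. The debiased error is close to a combination of these vectors.

\begin{lemma}
\label{lemma:path}
For every first-order ensemble there are, on an extension of the probability space, random matrices $G_a\in\R^{p\times k}$, unit vectors $u_a\in\R^k$ and vectors $\delta_a\in\R^p$ such that
$$
\sqrt{n_a}\,\Sigma_a^{1/2}(\tilde\beta_a-\beta_a)=\sqrt{\hat\Gamma_a}\,G_au_a+\sqrt{\Gamma_a^+}\,\delta_a .
$$
The law of $(G_1,\dots,G_m)$ has relative entropy at most $K$ with respect to the standard Gaussian law, and $\E\sum_a|\delta_a|^2\le C\varrho(mk+K)$ for a universal constant $C$.
\end{lemma}

The $u_a$ may depend on the $G_a$ in a complicated way. However, they consist of only $mk$ numbers, which limits the effect of this dependence.

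\subsection{White Noise Approximation}
\begin{theorem}
\label{thm:noise}
Consider any first-order ensemble, any $\hat b$, and any random variable $S$ with finitely many values. On an extension of the probability space there are independent vectors $\Xi_1,\dots,\Xi_m\sim N(0,I_p)$, independent of $S$, such that
$$
\sqrt{n_a}\,\Sigma_a^{1/2}(\tilde\beta_a-\beta_a)=\sqrt{\hat\Gamma_a}\,\Xi_a+\sqrt{\Gamma_a^+}\,\Delta_a,\qquad
\E\sum_{a=1}^m|\Delta_a|^2\le C\{L+\Ent(S)\}.
$$
Here $C$ is universal and
$$
L=mk\log(e+p/k)+\varrho(mk+K).
$$
\end{theorem}

The variable $S$ represents choices made after looking at the results. The bound is a total over all coefficients and bins. So when $L+\Ent(S)=o(p)$, the error vector of a typical coefficient is negligible in the Euclidean norm of $\R^m$, even if $m\to\infty$.

To apply this to (\ref{eqn:vcm}), we pose the following conditions as $n\to\infty$.
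\begin{enumerate}[(C1)]
\item The observations are independent and follow (\ref{eqn:vcm}). Within bin $a$ they are identically distributed, with $X\mid Z\sim N(0,\Sigma_a)$. The side information consists of the training values of $Z$ and independent randomness.
\item For a fixed $M$, the eigenvalues of $\Sigma_a$ and the values $\sigma(z)$ lie in $[1/M,M]$, and $|\beta(z)|\le M$.
\item $L=o(p)$ and $\min_an'_a/\log(2mk)\to\infty$. Here $\beta_a$ and $\sigma_a^2$ are the means of $\beta(Z)$ and $\sigma^2(Z)$ in bin $a$.
\end{enumerate}
Under (C1) and (C2), the formula for the relative entropy of two normal laws gives
$$
K\le C\sum_a(n_a+n'_a)\,\E\left[|\beta(Z)-\beta_a|^2+(\sigma(Z)-\sigma_a)^2\;\middle|\;Z\in\mbox{bin }a\right].
$$
Suppose first that $n'_a\asymp n_a$.
\begin{itemize}
\item For a fixed categorical action space, $K=0$, and $L=o(p)$ means $k=o(p)$.
\item If $p\asymp n$, then $L=o(p)$ whenever $mk\log n=o(n)$ and the average variance of $\beta$ and $\sigma$ within bins tends to zero, at any rate.
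\item For Lipschitz $\beta$ and $\sigma$ on $[0,1]^d$ and a regular grid, $K\le Cnm^{-2/d}$. For $d=1$ and a suitable $m$, this allows any polynomial $p\gg n^{1/3}(k\log n)^{2/3}$.
\end{itemize}
In each case $L=o(p)$ remains true if $n'_a/n_a\to0$ slowly enough.

Define the standard errors and the standardized error of mapping $j$ by
$$
s_a^j=\sqrt{\hat\Gamma_a(\Sigma_a^{-1})_{jj}/n_a},\qquad
\mathcal{Y}^j=\big((\tilde\beta_a^j-\beta_a^j)/s_a^j\big)_{a\le m}\in\R^m .
$$

\begin{corollary}
\label{cor:inference}
Assume (C1)--(C3).
\begin{enumerate}[(a)]
\item Let $\mathcal{C}^j\subset\R^m$ be deterministic sets of standard Gaussian measure at least $1-\alpha$. For every fixed $\eta>0$, the fraction of $j$ with $\dist(\mathcal{Y}^j,\mathcal{C}^j)>\eta$ is at most $\alpha+o_p(1)$.
\item Let $\omega\in\R^m\setminus\{0\}$ depend on the data in any way, and put
$$
T^j=\sum_a\omega_a(\tilde\beta_a^j-\beta_a^j)\Big/\Big(\sum_a(\omega_as_a^j)^2\Big)^{1/2}.
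$$
The empirical distribution of $T^1,\dots,T^p$ converges weakly in probability to $N(0,1)$. Moreover $p^{-1}\sum_j\sup_t|P(T^j\le t)-\Phi(t)|\to0$.
\end{enumerate}
\end{corollary}

In (a), a cube gives a simultaneous band for the bin averages of each mapping. Constraints on sums over all rectangles give a multiscale confidence region, and checking whether it contains a constant tests whether the coefficient varies. In (b), one may inspect the fitted maps, pick two regions, and then compare all coefficients between them.

Better prediction gives shorter intervals. If boosting is consistent at any rate, so that $\hat\Gamma_a/\sigma_a^2\to1$, then $(s_a^j)^2$ reaches the Cram\'er--Rao value $\sigma_a^2(\Sigma_a^{-1})_{jj}/n_a$. This includes $p>n_a$, where least squares within a bin is undefined.

\subsection{Optimal Accuracy}
We next ask how small $\Gamma_a$ can be made. We use the following model, with a fixed $M\ge1$.
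\begin{enumerate}
\item[(E4)] The vectors $\theta^j=\sqrt n(\beta_a^j)_{a\le m}$ are drawn independently from a law $\Pi$ on $[-M,M]^m$. Given $\beta$, conditions (E1)--(E3) hold with $\Sigma_a=I_p$ and $\sigma_a=\sigma\in[1/M,M]$. Also $p\le Mn$.
\end{enumerate}
For example, $\Pi$ may be the law of a random tree. The side information may now depend on $\beta$, as a validation sample does.

For $\Gamma\in(0,\infty)^m$, suppose $\theta\sim\Pi$ is observed with independent $N(0,\Gamma_an/n_a)$ errors in its coordinates. Define
$$
F_a(\Gamma)=\sigma^2+\frac pn\,\E\,\Var(\theta_a\mid\mbox{observation}).
$$
This is the test error obtained by optimally denoising a white noise observation of level $\Gamma$. The map $F=(F_a)_{a\le m}$ is continuous and coordinatewise nondecreasing.

The lower bound covers more than first-order ensembles. A \textit{query algorithm} knows $\Pi$, $\sigma$, $W$ and the training responses. In each of $B$ rounds it chooses vectors $\rho_a$ and receives $X_a^T\rho_a$, and then chooses vectors $v_a$ and receives $X_av_a$. Finally it outputs $\hat\beta$, with test errors $\Gamma_a=\sigma^2+|\hat\beta_a-\beta_a|^2$. All choices are arbitrary measurable functions of the past, with no limit on computation.

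\begin{theorem}
\label{thm:barrier}
Assume (E4). Let $\eta\in(0,1)$ and $\Gamma^\circ\in(0,\infty)^m$ satisfy
$$
F_a\big((1-\eta)\Gamma^\circ\big)\ge\Gamma_a^\circ+\eta\qquad\mbox{for all }a.
$$
There is $C=C(M,\eta)$ such that, if $\min_an_a\ge C(k+\log n)$, every query algorithm satisfies
$$
P\left(\Gamma_a<\Gamma_a^\circ\mbox{ for some }a\right)\le C\,\frac{mk\log n+I(\beta;W)}{n}.
$$
\end{theorem}

Now fix $m$, $\Pi$ and $\sigma$, let $p/n$ and each $n_a/n$ converge to positive limits, and let $F$ denote the limiting map. Start from the limiting test error of the zero fit and iterate $F$. The iterates decrease to the largest fixed point $\Gamma^*$. Since $\Gamma^*$ is nondecreasing in $\sigma$, it is continuous at all but countably many $\sigma$.

\begin{corollary}
\label{cor:optimal}
Suppose $\Gamma^*$ is continuous at $\sigma$.
\begin{enumerate}[(a)]
\item Every query algorithm with $B=o(n/\log n)$ and $I(\beta;W)=o(n)$ has $\Gamma_a\ge\Gamma_a^*-o_p(1)$ for all $a$.
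\item For every $\eta>0$, some first-order ensemble with bounded $B$ and $I(\beta;W)=o(n)$ has $\Gamma_a\le\Gamma_a^*+\eta+o_p(1)$ for all $a$.
\end{enumerate}
\end{corollary}

The ensemble in (b) is a form of Bayes AMP. It alternates the correction (\ref{eqn:debias}) with the posterior mean under $\Pi$, which is an average of trees when $\Pi$ is a law on trees.

\section{Examples}
\subsection{Too Many Rounds for Inference}
The term $mk$ in Theorem \ref{thm:noise} cannot be removed. Take $P=Q$, $\beta=0$, $\Sigma_a=I$, $\sigma_a=1$ and bins of equal size. Let $B\to\infty$ with $B=o(n'_a)$ and $2B\le p$. Write $e_s$ for the coordinate vectors, and let $f$ be the unit vector with equal positive entries in positions $B,\dots,p$ and zeros elsewhere.

Set $\hat\beta_{a,s}=-e_s$ for $1\le s<B$. The numbers $h_{a,s}=\inner{X_af}{\rho_{a,s}}$, $0\le s<B$, are independent $N(0,1)$ and available to the algorithm. Let $\hat\beta_{a,B}$ be the unit vector in the direction of $-\sum_{1\le s<B}h_{a,s}e_s$, and take $\hat b=B$ and $\omega=(1,\dots,1)$. With $\hat c_a$ as in (\ref{eqn:chat}) below, that bound gives
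$$
\sum_a\sum_{s<B}\hat c_{a,s}h_{a,s}=(1+o_p(1))\,m\sqrt B,\qquad \sum_a\hat\Gamma_a=(2+o_p(1))\,m .
$$
The $\hat c_a$ and $\rho_{a,s}$ depend on training columns $B,\dots,p$ only through $X_af$. Hence $(T^j)_{j\ge B}$ is a standard Gaussian vector, centered at its own mean, plus the common shift
$$
(1+o_p(1))\sqrt{\frac{mB}{2(p-B+1)}}.
$$
The last conclusion of Corollary \ref{cor:inference} therefore fails when $mB\asymp p$.

\subsection{A Gap between Boosting and Least Squares}
Take $m=1$, $p=5n$ and $\Pi$ uniform on $\{-1,1\}$. With $\xi\sim N(0,1)$,
$$
F(\Gamma)=\sigma^2+5\left\{1-\E\tanh(\Gamma^{-1}+\Gamma^{-1/2}\xi)\right\}\ge5(1-\Gamma^{-1}).
$$
Theorem \ref{thm:barrier} applies with $\Gamma^\circ=2$ and $\eta=0.1$. For every fixed $\sigma>0$, the test error after $o(n/\log n)$ rounds is at least 2 with probability tending to one.

On the other hand, a sign pattern at distance $d$ from $\beta$ has a smaller residual sum of squares than $\beta$ with probability at most $(1+d^2/4\sigma^2)^{-n/2}$, by a Chernoff bound. A union bound shows that least squares over all $2^p$ patterns has test error at most $(1+2^{13})\sigma^2$ with probability tending to one. This is arbitrarily small for small $\sigma$. A query algorithm can read the whole design in $n$ rounds, so the limit $o(n/\log n)$ is sharp up to the logarithm.

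\section{Shrinkage, Selection and Serialization}
\citet{zhou2019} discuss three kinds of modification to their algorithm.

\textit{Shrinkage.} Averaging, truncation and dropout of trees are instances of (B3$'$), as is a separate learning rate for each coefficient. Both theorems apply. Row subsampling shared by the trees of a round, and losses other than $L^2$, give query algorithms. They are covered by Theorem \ref{thm:barrier} but not by Theorem \ref{thm:noise}.

\textit{Selection.} Updating only the coefficients whose trees have the largest gain is also an instance of (B3$'$). Selection by the exact decrease in training loss uses the bin totals of $(x_i^j)^2$ and is not covered.

\textit{Serialization.} The coefficients may be updated in blocks, in any fixed or adaptive order. Each refresh of the residuals counts as one round. A full sweep with a refresh after every single tree costs $p$ rounds and falls outside our range.

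A boosted intercept can be included as follows. Give the reference model an intercept and a mean for $X$ in each bin. Rotate the rows of each bin so that the first is proportional to the bin mean, and put the first training row into $W$. The remaining rows satisfy (E1)--(E3). All pseudo gradient totals are functions of $W$, of the current fit and of the totals for those rows. So Theorem \ref{thm:noise} applies to the centered data, with one row fewer in each bin.

\section{Conclusion}
We have shown that a tree boosted VCM with many coefficients can be converted into a white noise observation of its coefficient mappings, and we have found the lowest noise level that any builder can produce. Both results hold for greedy trees and for a nearly linear number of rounds.

The results have limits. They use Gaussian predictive covariates with known covariance and bins containing more than $B$ observations, so a search over every order statistic is not covered. The inference guarantee excludes an unspecified set of $o(p)$ coefficients and says nothing for fixed $p$. We have also not computed the test error of CART itself, and it would be useful to know how close it comes to $\Gamma^*$.

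\appendix
\section{Proofs}
\subsection{Standard Tools}
We use the following facts. For (F1) and (F2), see \citet{boucheron2013}.
\begin{enumerate}[(F1)]
\item A 1-Lipschitz function $f$ of a standard Gaussian vector has $\Var f\le1$ and $P(f-\E f>t)\le e^{-t^2/2}$. Hence $\log\E e^{cf^2}\le C(1+(\E f)^2)$. An $N\times k$ standard Gaussian matrix has expected norm at most $\sqrt N+\sqrt k$. By Jensen's inequality, this remains true after a fixed set of entries is set to zero.
\item $\E_Pf\le D(P\|Q)+\log\E_Qe^f$. For every event $E$, $P(E)\log(1/Q(E))\le D(P\|Q)+\log2$.
\item \citep[Bartlett decomposition; see][]{muirhead1982} For $d\le N$, the triangular Gram--Schmidt factor of an $N\times d$ standard Gaussian matrix has independent entries. They are $\chi_N,\dots,\chi_{N-d+1}$ on the diagonal and $N(0,1)$ above it.
\item \citep{talagrand1996} Any law $\nu$ on $\R^d$ can be coupled with $N(0,I_d)$ at expected squared distance at most $2D(\nu\|N(0,I_d))$.
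\item \citep{talagrand1995} A convex 1-Lipschitz function of independent variables in $[-h,h]$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16h^2)}$.
\end{enumerate}

\begin{lemma}[Gaussian conditioning]
\label{lemma:cond}
Let $H_1,\dots,H_m$ be independent standard Gaussian matrices. Reveal products $H_av$ or $H_a^T\rho$ one at a time, choosing each vector as a function of the earlier answers and of information independent of the matrices. Let $V_a$ and $U_a$ be the spans of the vectors $v$ and $\rho$ used so far with $H_a$. Given the history, the matrices $P_{U_a}^\perp H_aP_{V_a}^\perp$ are independent and standard Gaussian on $U_a^\perp\otimes V_a^\perp$, and the rest of each $H_a$ is known.
\end{lemma}
\begin{proof}
We use induction. Given the history, a new answer reveals exactly the projection of one of these Gaussian matrices on a known subspace. The complementary projection is independent of it, and is the new $P_{U_a}^\perp H_aP_{V_a}^\perp$.
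\end{proof}

\subsection{Proof to Lemma \ref{lemma:path}}
\begin{proof}
We first work under $Q$. Fix a bin, drop its index, and write $N=n_a$ and $N'=n'_a$. Put
$$
H=\big[X\Sigma^{-1/2},\ (y-X\beta)/\sigma\big],\qquad w_s=\big(\Sigma^{1/2}(\beta-\hat\beta_s),\ \sigma\big)\in\R^{p+1},
$$
and define $H'$ from the validation data in the same way. These matrices are standard Gaussian, with $r_s=Hw_s$, $r'_s=H'w_s$ and $\Gamma=|w_{\hat b}|^2$.

Let $v_0,\dots,v_B$ be the Gram--Schmidt vectors of $w_0,\dots,w_B$. Call $s$ \textit{active} if $v_s\ne0$. Let $V_s=\mathrm{span}(v_0,\dots,v_s)$, and let $d_s<k$ be the number of active rounds before $s$.

\textit{Training data.} In an active round $s$ we reveal $Hv_s$ and then $H^T\rho_s$. This determines $r_s$ and $X^Tr_s$. In an inactive round both are already determined. So the algorithm can be run on these answers, and Lemma \ref{lemma:cond} applies to all bins together.

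For active $s$, let $\zeta_s$ be the component of $Hv_s$ orthogonal to $\rho_0,\dots,\rho_{s-1}$. Given the past, $|\zeta_s|\sim\chi_{N-d_s}$, so $\zeta_s\neq0$ almost surely. Since $HV_{s-1}=\mathrm{span}(\rho_0,\dots,\rho_{s-1})$ and $\inner{w_s}{v_s}>0$, we have $\rho_s=\zeta_s/|\zeta_s|$. Also $\inner{Hv_l}{\rho_s}=0$ for $l<s$. Therefore
$$
H^T\rho_s=|\zeta_s|v_s+P_{V_s}^\perp H^T\rho_s ,
$$
and the last term is $N(0,P_{V_s}^\perp)$ given everything revealed before it.

Let $\gamma$ be an auxiliary upper triangular $k\times k$ matrix with independent $N(0,1)$ entries, drawn separately for each bin. For active $s$ put
$$
g_s=P_{V_s}^\perp H^T\rho_s+\sum_{l\le s}\gamma_{ls}v_l .
$$
For inactive $s$ let $g_s$ be an auxiliary standard Gaussian vector. Each $g_s$ is $N(0,I_{p+1})$ given the past, including the auxiliary variables used earlier. So these vectors are independent across rounds and bins. For every $x\in\R^k$ supported on the active rounds,
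\begin{align}
\label{eqn:train}
\Big|\sum_sx_s\big(H^T\rho_s-\sqrt N v_s-g_s\big)\Big|\le\Lambda|x|,\qquad
\Lambda=\max_{s\ \mathrm{active}}\big||\zeta_s|-\sqrt N\big|+\norm{\gamma}.
\end{align}

\textit{Validation data.} Given the training data and $W$, the matrix with columns $H'v_s$, $s$ active, is standard Gaussian. Its Gram--Schmidt vectors are the $\rho'_s$. Let $R'$ be its triangular factor and put
$$
c_s=\inner{w_{\hat b}}{v_s},\qquad \hat c_s=\inner{r'_{\hat b}}{\rho'_s}/\sqrt{N'}.
$$
Both vanish for inactive $s$, and on the active rounds $\hat c=R'c/\sqrt{N'}$. For every value of $\hat b$,
\begin{align}
\label{eqn:chat}
|c|^2=\Gamma,\qquad|\hat c|^2=\hat\Gamma,\qquad|\hat c-c|\le\Lambda'|c|/\sqrt{N'},\qquad\Lambda'=\big\|R'-\sqrt{N'}I\big\|.
\end{align}

\textit{The decomposition.} By (\ref{eqn:debias}), $\sqrt N\Sigma^{1/2}(\tilde\beta-\beta)$ consists of the first $p$ coordinates of
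$$
\sum_s\hat c_sH^T\rho_s-\sqrt N\sum_sc_sv_s .
$$
Let $G$ consist of the first $p$ rows of $[g_0,\dots,g_B]$ and let $u=\hat c/|\hat c|$. Apply (\ref{eqn:train}) with $x=\hat c$, and then (\ref{eqn:chat}). This gives the stated identity with
$$
|\delta|\le\Lambda+\sqrt{N/N'}\,\Lambda' .
$$

\textit{Moments.} Since $\sqrt N-\sqrt{N-d_s}\le\sqrt k$,
$$
\Lambda^2\le3k+3\sum_{s\ \mathrm{active}}\big(|\zeta_s|-\sqrt{N-d_s}\big)^2+3\norm{\gamma}^2 .
$$
By (F1), a small multiple of each summand has a bounded conditional exponential moment, and $\log\E e^{c\norm{\gamma}^2}\le Ck$. By (F3), the same bounds hold for $\Lambda'$ given the training data and $W$. Successive conditioning and H\"older's inequality give
$$
\log\E_Q\exp\Big\{c\sum_a(\Lambda_a^2+\Lambda_a'^2)\Big\}\le Cmk .
$$

\textit{Change of measure.} The variables $G_a,\Lambda_a,\Lambda'_a$ are functions of the data, $W$ and the auxiliary variables. Use the same functions under $P$. Since $P\ll Q$, the identities still hold almost surely. By (F2), $\E_P\sum_a(\Lambda_a^2+\Lambda_a'^2)\le C(mk+K)$. The entropy bound for $(G_a)$ is the data processing inequality.
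\end{proof}

\subsection{Proof to Theorem \ref{thm:noise}}
\begin{proof}
Put $h^2=k/(p+k)$ and choose an $h$-net of the unit sphere of $\R^k$ with at most $(3/h)^k$ points. Let $\bar u_a$ be a point of the net nearest to $u_a$, and let $\bar S=(\bar u_1,\dots,\bar u_m,S)$. Then
$$
\Ent(\bar S)\le Cmk\log(e+p/k)+\Ent(S).
$$
By (F1), (F2) and Lemma \ref{lemma:path},
$$
\E\sum_a|G_a(u_a-\bar u_a)|^2\le h^2\,\E\sum_a\norm{G_a}^2\le Ch^2\{m(p+k)+K\}\le C(mk+K).
$$
Write $G=(G_a)_a$, and let $\nu$ be the standard Gaussian law on its space. By the chain rule,
$$
\E\,D\big(\mathrm{law}(G\mid\bar S)\,\|\,\nu\big)=D\big(\mathrm{law}(G)\,\|\,\nu\big)+I(G;\bar S)\le K+\Ent(\bar S).
$$
For each fixed value of $\bar S$, the map $G\mapsto(G_a\bar u_a)_a$ sends $\nu$ to the standard Gaussian law on $\R^{mp}$. Apply data processing and (F4) separately for each value. This gives $\Xi=(\Xi_a)_a$, standard Gaussian given $\bar S$ and hence independent of it, with
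$$
\E\sum_a|G_a\bar u_a-\Xi_a|^2\le2\{K+\Ent(\bar S)\}.
$$
Since $\hat\Gamma_a\le\Gamma_a^+$, the identity of the theorem holds with $|\Delta_a|\le|G_au_a-\Xi_a|+|\delta_a|$. The bounds above complete the proof.
\end{proof}

\subsection{Proof to Corollary \ref{cor:inference}}
\begin{proof}
Fix a bin and a round $b$, and condition on the training data and $W$. The validation residuals are independent and identically distributed. Given $Z$, each is centered normal with variance $\sigma^2(Z)+|\Sigma_a^{1/2}(\beta(Z)-\hat\beta_{a,b})|^2$. The mean of this variance is at least the reference test error of round $b$, and by (C2) its maximum is at most a constant times that error.

The squared residuals are therefore nonnegative, with second moment at most a constant times their squared mean. The lower tail bound for such sums shows that their average is below half of the reference test error with probability at most $e^{-cn'_a}$. By (C3) and a union bound over bins and rounds, $\Gamma_a^+\le2\hat\Gamma_a$ for all $a$ with probability tending to one.

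Let $\Psi$ be the $p\times m$ matrix with columns $\Sigma_a^{-1/2}\Xi_a$, and put $\xi_a^j=\Psi_{ja}/\sqrt{(\Sigma_a^{-1})_{jj}}$. Each $\xi^j$ is $N(0,I_m)$. If $\Ent(S)=o(p)$, Theorem \ref{thm:noise} and (C2) give
\begin{align}
\label{eqn:close}
\sum_j|\mathcal{Y}^j-\xi^j|^2=o_p(p).
\end{align}
For 1-Lipschitz functions $f_j$, the average $p^{-1}\sum_jf_j(\xi^j)$ is a $Cp^{-1/2}$-Lipschitz function of $\Xi$. By (F1), its variance is at most $C/p$.

For (a), take $S$ constant and $f_j=\min\{\eta,\dist(\cdot,\mathcal{C}^j)\}$. Then $\E f_j(\xi^j)\le\alpha\eta$, and the claim follows from the variance bound and (\ref{eqn:close}).

For (b), let $d$ be the unit vector in the direction of $(\omega_a\sqrt{\hat\Gamma_a/n_a})_a$. Put $D_j=\mathrm{diag}\big(\sqrt{(\Sigma_a^{-1})_{jj}}\big)_a$ and $q_j(d)=D_jd/|D_jd|$, so that $T^j=\inner{q_j(d)}{\mathcal{Y}^j}$. Fix $h\in(0,1)$, and let $S$ be the point nearest to $d$ in an $h$-net of the unit sphere of $\R^m$. Then $\Ent(S)\le m\log(3/h)=o(p)$.

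Given $S$, each $\inner{q_j(S)}{\xi^j}$ is exactly $N(0,1)$. By the variance bound, their empirical distribution converges to $N(0,1)$. Also $\inner{q_j(d)}{\xi^j}=(\Psi d)_j/|D_jd|$, so
$$
\sum_j\inner{q_j(d)-q_j(S)}{\xi^j}^2\le Ch^2\norm{\Psi}^2 .
$$
The columns of $\Psi$ are independent Gaussian vectors with bounded covariance, and $m=o(p)$. Hence $\norm{\Psi}^2\le Cp$ with probability tending to one. Together with (\ref{eqn:close}), this gives
$$
p^{-1}\sum_j\big(T^j-\inner{q_j(S)}{\xi^j}\big)^2\le Ch^2+o_p(1).
$$
Both conclusions follow by letting $n\to\infty$ and then $h\to0$.
\end{proof}

\subsection{Proof to Theorem \ref{thm:barrier}}
We show that, until the algorithm crosses $\Gamma^\circ$, its answers can be imitated at small entropy cost from one white noise observation of $\beta$. That observation is too noisy to permit the crossing.

\begin{proof}
Constants depend on $M$ and $\eta$. We may assume that $n$ is large and $kM^2/n\le\eta/4$, since otherwise the bound exceeds one. We may also assume $k<p$, since otherwise $\Gamma_a^\circ\le\sigma^2+pM^2/n-\eta<\sigma^2$ and the event is empty.

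Add a round $k$ in which the vector $v_a$ is the output $\hat\beta_a$. Replace each query by its normalized component orthogonal to the earlier queries on the same side. If that component vanishes, use any new orthogonal unit vector. These changes lose no information.

Fix a bin and drop its index. Let $U$ and $V$ be the current spans of the queries $\rho_1,\rho_2,\dots$ and $v_1,v_2,\dots$. Put
$$
\beta^\perp=P_V^\perp\beta,\qquad
\Gamma^\sharp=\sigma^2+|\beta|^2-\sum_l\inner{v_l}{\beta}^2=\sigma^2+|\beta^\perp|^2,\qquad
r^\sharp=y-\sum_l\inner{v_l}{\beta}Xv_l .
$$
Write $\Gamma^\sharp(t)$ for the value after round $t$. The output has test error at least $\Gamma^\sharp(k)$.

\medskip\noindent\textit{Step 1: the law of each answer.}
Condition on $\beta$ and $W$, and let $H=[X,(y-X\beta)/\sigma]$. The response $y=H(\beta,\sigma)$ is a first product with $H$. The vectors multiplied by $H$ so far span
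$$
\mathcal{V}=(V\times\{0\})\oplus\mathrm{span}(w^\sharp),\qquad w^\sharp=(\beta^\perp,\sigma),
$$
and $Hw^\sharp=r^\sharp$, $|w^\sharp|^2=\Gamma^\sharp$. Given $\beta$ and $y$, the answer $X^T\rho$ determines $H^T\rho$. So Lemma \ref{lemma:cond} applies.

The components $P_VX^T\rho$ and $P_UXv$ can be computed from earlier answers. With all quantities evaluated just before the query, the new information has the following conditional laws:
\begin{align}
y&\sim N\big(0,\ \Gamma^\sharp(0)I\big),\label{eqn:y}\\
P_V^\perp X^T\rho&\sim N\big(\mu\beta^\perp,\ P_V^\perp-\beta^\perp\beta^{\perp T}/\Gamma^\sharp\big),\qquad\mu=\inner{r^\sharp}{\rho}/\Gamma^\sharp,\label{eqn:left}\\
P_U^\perp Xv&\sim N\big(\inner{v}{\beta}P_U^\perp r^\sharp/\Gamma^\sharp,\ (\Gamma^\sharp_{\rm new}/\Gamma^\sharp)P_U^\perp\big).\label{eqn:right}
\end{align}
Here $\Gamma^\sharp_{\rm new}=\Gamma^\sharp-\inner{v}{\beta}^2$. Write $\mu_s$ for the value of $\mu$ in round $s$.

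\medskip\noindent\textit{Step 2: the total signal strength.}
Let $\tilde v_0,\tilde v_1,\dots$ be the Gram--Schmidt vectors of $(\beta,\sigma),(v_1,0),(v_2,0),\dots$, and put $\alpha_l=\inner{\tilde v_l}{e_{p+1}}/\sigma$. Since $P_{\mathcal V}e_{p+1}=\sigma w^\sharp/\Gamma^\sharp$, just before round $t$ we have
$$
\sum_{l<t}\alpha_l\tilde v_l=w^\sharp/\Gamma^\sharp,\qquad\sum_{l<t}\alpha_l^2=1/\Gamma^\sharp(t-1).
$$
Let $\zeta_l$ be the component of $H\tilde v_l$ orthogonal to $\rho_1,\dots,\rho_l$. Then $\inner{\zeta_l}{\rho_s}$ equals $\inner{H\tilde v_l}{\rho_s}$ for $l<s$ and zero for $l\ge s$. Thus $\mu_s=\inner{\sum_{l<t}\alpha_l\zeta_l}{\rho_s}$ for every $s\le t$. With $\zeta=[\zeta_0,\dots,\zeta_{k-1}]$, Bessel's inequality gives
\begin{align}
\label{eqn:budget}
\sum_{s\le t}\mu_s^2\le\norm{\zeta}^2/\Gamma^\sharp(t-1),\qquad t\le k .
\end{align}
Take auxiliary independent $N(0,1)$ variables $\gamma_{sl}$, $s\le l$. By Lemma \ref{lemma:cond}, the vectors $\zeta_l+\sum_{s\le l}\gamma_{sl}\rho_s$ are independent and standard Gaussian. So $\norm{\zeta}$ is at most the norm of an $n_a\times k$ Gaussian matrix plus $\norm{\gamma}$. By (F1) and the assumption on $n_a$, the event
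$$
\Omega=\left\{\norm{\zeta_a}\le(1+\eta/4)\sqrt{n_a}\ \mbox{ and }\ \norm{H_a}\le C\sqrt n\ \mbox{ for all }a\right\}
$$
has probability at least $1-1/n$.

\medskip\noindent\textit{Step 3: a stopped transcript.}
Add to the transcript the number $|\beta|^2$ before $y$ is revealed, and the number $\inner{v}{\beta}$ before each answer $Xv$. Round these numbers to a fixed grid of mesh $n^{-3}$ on $[-M^3,M^3]$. The algorithm ignores them.

Let $\bar\Gamma$, $\bar r$ and $\bar\mu$ be computed like $\Gamma^\sharp$, $r^\sharp$ and $\mu$ from the rounded numbers, raising $\bar\Gamma$ to $\sigma^2$ if it is smaller. They are functions of the transcript, and
\begin{align}
\label{eqn:round}
|\bar\Gamma-\Gamma^\sharp|\le Cn^{-2},\qquad|\bar r-r^\sharp|+|\bar\mu-\mu|\le Cn^{-2}\norm{H},\qquad|r^\sharp|\le C\norm{H}.
\end{align}
Put $J_a=n_a/\{(1-\eta)\Gamma_a^\circ\}$. We end the transcript early in either of two cases.
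\begin{enumerate}[(i)]
\item Initially or after a round, $\Gamma_a^\sharp<\Gamma_a^\circ$ for some $a$. A bit recording whether this happens is added to the transcript each time.
\item The next queries $\rho_a$ would make $\sum_s\bar\mu_{a,s}^2>J_a$ for some $a$.
\end{enumerate}
On $\Omega$, case (ii) cannot occur first. Indeed, before (i) occurs, (\ref{eqn:budget}) and (\ref{eqn:round}) give
$$
\Big(\sum_s\bar\mu_{a,s}^2\Big)^{1/2}\le(1+\eta/4)\sqrt{n_a/\Gamma_a^\circ}+1\le\sqrt{J_a},
$$
because $\Gamma_a^\circ\le C$ and $n_a$ is large.

Let $E$ be the event that $\sigma^2+\dist(\beta_a,V_a)^2<\Gamma_a^\circ$ for some $a$ when the transcript ends. The probability in the theorem is at most $P(E)+1/n$.

\medskip\noindent\textit{Step 4: an imitation.}
Define a second law $\tilde P$ of $\beta$, $W$ and the transcript. Draw $\beta$ and $W$ independently from their marginal laws. Draw the rounded numbers and the stopping bits uniformly and independently. Use the same algorithm, and keep stopping rule (ii).

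Generate (\ref{eqn:y}) and (\ref{eqn:right}) with the rounded quantities in place of the exact ones. In place of (\ref{eqn:left}), use $P_V^\perp o_s$, where
$$
o_s=\bar\mu_s\beta+g_s
$$
and $g_s\sim N(0,I_p)$ is fresh.

We compare the two laws by the chain rule.
\begin{itemize}
\item The pair $(\beta,W)$ costs $I(\beta;W)$.
\item Each rounded number costs at most $C\log n$, and each bit costs $\log2$.
\item In (\ref{eqn:y}) and (\ref{eqn:right}) the variances lie in $[c,C]$. By (\ref{eqn:round}) and $\E\norm{H}^2\le Cn$, each has expected cost at most $C$.
\item In (\ref{eqn:left}) the covariances differ in one direction only, where the ratio of variances is $\sigma^2/\Gamma^\sharp\in[c,1]$. The expected cost is again at most $C$.
\end{itemize}
Hence
\begin{align}
\label{eqn:kl}
D(P\|\tilde P)\le I(\beta;W)+Cmk\log n .
\end{align}

\medskip\noindent\textit{Step 5: the imitation cannot cross.}
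Work under $\tilde P$, and enlarge the transcript by the full vectors $o_{a,s}$. At its end, add one more observation of this form in each bin, with strength chosen so that $\sum_s\bar\mu_{a,s}^2=J_a$ exactly. Call the result, together with $W$, $\mathcal{T}$.

Only the $o_{a,s}$ involve $\beta$, and each $\bar\mu_{a,s}$ is determined by the preceding transcript. The likelihood of $\beta$ given $\mathcal{T}$ is therefore proportional to
$$
\exp\sum_a\left\{\inner{O_a}{\beta_a}-J_a|\beta_a|^2/2\right\},\qquad O_a=\sum_s\bar\mu_{a,s}o_{a,s}=J_a\beta_a+\sum_s\bar\mu_{a,s}g_{a,s}.
$$
Given $\beta$ and fixed vectors $t_a$, the running products of $\exp\{i\bar\mu_{a,s}\inner{t_a}{g_{a,s}}+\bar\mu_{a,s}^2|t_a|^2/2\}$ form a bounded martingale. Since the totals $J_a$ are deterministic, the sums $\sum_s\bar\mu_{a,s}g_{a,s}$ are independent $N(0,J_aI_p)$ vectors, independent of $\beta$.

So $\sqrt nO_a/J_a$ is the white noise observation of level $(1-\eta)\Gamma^\circ$ in the definition of $F$. Given $\mathcal{T}$, the $\theta^j$ are independent with the corresponding posterior laws. The variables $\Var(\beta_a^j\mid\mathcal{T})$, $j\le p$, are independent and lie in $[0,M^2/n]$. Their sum has mean
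$$
F_a\big((1-\eta)\Gamma^\circ\big)-\sigma^2\ge\Gamma_a^\circ-\sigma^2+\eta .
$$
The space $V_a$ is determined by $\mathcal{T}$ and has dimension at most $k$. By Hoeffding's inequality, outside an event of probability $e^{-cn}$,
$$
\E\left[\dist(\beta_a,V_a)^2\mid\mathcal{T}\right]\ge\sum_j\Var(\beta_a^j\mid\mathcal{T})-kM^2/n\ge\Gamma_a^\circ-\sigma^2+\eta/2 .
$$
The distance is a bounded, convex, 1-Lipschitz function of conditionally independent variables in $[-M/\sqrt n,M/\sqrt n]$. By (F5), its median is within $C/\sqrt n$ of its root mean square, and its square falls below $\Gamma_a^\circ-\sigma^2$ with conditional probability at most $Ce^{-cn}$.

Since $m\le n$, we obtain $\tilde P(E)\le e^{-cn}$ for large $n$. Now (F2) and (\ref{eqn:kl}) give $P(E)\le C\{I(\beta;W)+mk\log n\}/n$.
\end{proof}

\subsection{Proof to Corollary \ref{cor:optimal}}
\begin{proof}
For (a), take $0<\sigma'<\sigma$ and let $\Gamma^\circ$ be the largest fixed point at noise level $\sigma'$. Then $F_a(\Gamma^\circ)=\Gamma_a^\circ+\sigma^2-\sigma'^2$. By continuity, the hypothesis of Theorem \ref{thm:barrier} holds for a small fixed $\eta$ and all large $n$. So $\Gamma_a\ge\Gamma_a^\circ$ for all $a$ with probability tending to one. Let $\sigma'\uparrow\sigma$.

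For (b), let $\Gamma^{(0)}$ be the limiting test error of the zero fit and $\Gamma^{(b+1)}=F(\Gamma^{(b)})$. Given the fit of round $b$, compute (\ref{eqn:debias}) with a fresh validation sample of $\lceil\sqrt n\rceil$ observations in each bin. Let $\sqrt n(\hat\beta^j_{a,b+1})_a$ be the posterior mean for noise level $\Gamma^{(b)}$, evaluated at $\sqrt n(\tilde\beta_a^j)_a$. This is a first-order ensemble whose side information consists of the validation samples.

Suppose the test errors of round $b$ converge in probability to $\Gamma^{(b)}$. Then so do the $\hat\Gamma_a$. Apply Theorem \ref{thm:noise} given $\beta$, with the earlier validation samples as $W$. Here $K=0$ and $L=O(\sqrt n)$, and $\Xi$ is independent of $\beta$. Thus
$$
\sqrt n\tilde\beta_a^j=\theta_a^j+\sqrt{\Gamma_a^{(b)}n/n_a}\;\Xi_a^j
$$
up to errors whose mean square over $j$ is $o_p(1)$. The posterior mean is Lipschitz because $\Pi$ has bounded support. By the law of large numbers, the test errors of round $b+1$ converge to $\Gamma^{(b+1)}$.

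Since $\Gamma^{(b)}\downarrow\Gamma^*$, a fixed number of rounds suffices. The validation observations are independent given $\beta$, and each carries at most $\frac12\log(1+M^3/\sigma^2)$ nats about it. Hence $I(\beta;W)=O(\sqrt n)$.
\end{proof}

\end{document}
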